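# Restricting the search to the true skeleton can make Bayesian network learning intractable

Claude

*Autonomous unpublished manuscript*

**Abstract** The Max-Min Hill-Climbing algorithm (*MMHC*) learns the skeleton of a Bayesian network and then, to save time, scores only networks inside that skeleton. We show that this restriction can turn a tractable problem into an intractable one, whatever search method is used. We construct faithful, strictly positive discrete networks of degree at most nine that the *PC* algorithm learns in polynomial time from polynomially many samples. Suppose a polynomial-time method is instead given their true skeleton and the exact sample-limit score of every network inside it. If low-noise Learning Parity with Noise is hard, the method makes a number of structural errors linear in the number of variables. This happens although the highest-scoring networks inside the skeleton are exactly the correct ones. Allowing scored parent sets to contain one node from outside the skeleton restores tractability.

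**Keywords** Bayesian networks · Structure learning · Hybrid algorithms · Computational complexity

## 1. Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) and one conditional distribution per variable. Its graph is usually learned in one of two ways. Constraint-based algorithms test conditional independencies, and search-and-score algorithms look for a graph that optimizes a measure of fit.

The *MMHC* algorithm of Tsamardinos, Brown and Aliferis (2006) combines the two. Its first phase uses independence tests to find the parents and children of every variable. Its second phase orients the resulting skeleton by hill-climbing, without ever scoring a network that has an edge outside it. The first phase is sound in the sample limit, but the second has no such guarantee.

The authors of *MMHC* observe that other search methods can be restricted in the same way. They propose Greedy Equivalence Search (*GES*; Chickering, 2002) as a route to a sound algorithm (their Sections 5 and 13). Nandy, Hauser and Maathuis (2018) later showed that restricted *GES* can stop at a wrong network.

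One could blame that failure on greediness. After all, the restricted space contains the true network, and the true network has the best score in it. In this paper we ask whether the restriction itself is at fault. *If a network is easy to learn, does it remain easy to find among the networks inside its own skeleton, using their scores?*

Under a standard cryptographic assumption, it need not. There are faithful networks on $n$ variables, of degree at most nine, on which every polynomial-time restricted search has Structural Hamming Distance (*SHD*) at least $n/200$ from the truth. The same networks can be oriented exactly with $O(n)$ additional scores, each involving one parent outside the skeleton. This number is nearly optimal, since $n^{1-\varepsilon}$ additional scores do not suffice in general.

The usual hardness proofs for structure learning choose the scores freely. Here the scores must be the exact conditional entropies of a distribution faithful to the optimal network, and the reduction must write them down without knowing that network. Such a distribution also proves that the optimum is unique up to equivalence. We therefore start from a decoding problem whose solution has a hidden proof of uniqueness, and convert that proof into a distribution whose scores do not reveal it.

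## 2. Background

Variables, also called nodes, are written in upper case, and sets of them in bold face. All variables are discrete. The parents of $V$ form the set $\mathbf{Pa}_V$, and its parents and children form $\mathbf{PC}_V$. The *degree* of a network is $\max_V|\mathbf{PC}_V|$. Entropy $H$ and mutual information $I$ are measured in bits, and $[\,\cdot\,]$ is the indicator of a statement.

A network $\langle\mathcal G,P\rangle$ is *faithful* if the conditional independencies of $P$ are exactly the d-separations of $\mathcal G$. Two DAGs are equivalent exactly when they have the same skeleton and v-structures (Verma & Pearl, 1990). The PDAG of $\mathcal G$ orients the edges on which all equivalent DAGs agree. The *SHD* of an output is the number of node pairs on which it differs from the true PDAG. An output DAG is first converted to its PDAG.

*Definition 1.* A *table* on a skeleton assigns a real number $h_V(\mathbf Z)$ to every node $V$ and every $\mathbf Z\subseteq\mathbf{PC}_V$. The table of a network is $h_V(\mathbf Z)=H(V\mid\mathbf Z)$.

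Divided by the sample size, the logarithmic BDeu or BIC score of $V$ with parents $\mathbf Z$ converges to $-H(V\mid\mathbf Z)$. The table therefore gives the sample-limit score of every DAG inside the skeleton.

*Definition 2.* A *restricted search method* is any algorithm, possibly randomized, that receives the true skeleton, the domain sizes and the table of a network, and outputs a partially directed graph.

With sample-limit scores, the definition covers hill-climbing, tabu search, simulated annealing, restricted *GES* and integer programming.

*Definition 3.* A network has *margin* $\delta$ if $I(X;Y\mid\mathbf Z)\ge\delta$ whenever $|\mathbf Z|\le9$ and $X,Y$ are d-connected given $\mathbf Z$.

Consider faithful networks of degree at most nine with polynomial domain sizes and inverse polynomial margin. Polynomially many samples estimate every such mutual information to within $\delta/3$. The *PC* algorithm (Spirtes, Glymour & Scheines, 2000) then recovers the PDAG in polynomial time.

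The following facts are standard.

**Theorem 1.** *Let $\langle\mathcal G,P\rangle$ be faithful, with $n$ nodes and bounded degree.*

1. *Among the DAGs inside the skeleton, the sample-limit score is maximized exactly by those equivalent to $\mathcal G$.*
2. *The PDAG is computable in polynomial time from the skeleton and comparisons among $O(n)$ values $H(X\mid\mathbf Z)$, each with at most one member of $\mathbf Z$ outside $\mathbf{PC}_X$.*

**Proof:** The sum of the conditional entropies of a DAG is at least the joint entropy, with equality exactly when $P$ is Markov to it. By faithfulness, such a DAG inside the skeleton has all the edges and the same v-structures as $\mathcal G$.

For the second part, consider $X-W-Y$ with $X,Y$ non-adjacent. Look for $\mathbf Z\subseteq\mathbf{PC}_X$ with $H(X\mid\mathbf Z,Y)=H(X\mid\mathbf Z)$, and do the same with $X$ and $Y$ exchanged. One of $\mathbf{Pa}_X,\mathbf{Pa}_Y$ qualifies. For any qualifying set, $W$ is a collider exactly when $W\notin\mathbf Z$. The rules of Meek (1995a) complete the PDAG. □

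Our hardness result uses Learning Parity with Noise (LPN). Arithmetic on bits is over $\mathbb F_2$. A quantity is *negligible* if it decreases faster than every inverse polynomial.

*Assumption 1 (low-noise LPN).* Let $A\in\mathbb F_2^{4k\times k}$ and $s\in\mathbb F_2^k$ be uniform. Let $e$ have independent entries, each equal to 1 with probability $\eta=1/(4\sqrt k)$. Polynomial-size circuits have negligible advantage in distinguishing $(A,As+e)$ from a uniform pair.

This is the noise regime of the public-key cryptosystem of Alekhnovich (2003). See Aggarwal et al. (2026) for recent evidence of its hardness.

## 3. The hard networks

### 3.1. A system of equations

Given $M\in\mathbb F_2^{4k\times2k}$ and $y\in\mathbb F_2^{4k}$, introduce unknowns $s_{i,j}$, $p_{i,j}$ and $p_{i,0}$ for $1\le i\le4k$ and $1\le j\le2k$. Impose

$$s_{i,j}+s_{i+1,j}=0\ \ (i<4k),\qquad p_{i,j}+p_{i,j-1}+M_{ij}s_{i,j}=0,\qquad p_{i,2k}=y_i. \tag{1}$$

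Every equation contains at most three unknowns, and every unknown occurs in at most three equations. There is one solution for each $s\in\mathbb F_2^{2k}$. It has $s_{i,j}=s_j$, and $(p_{i,0})_i$ is the error vector $y+Ms$. We write $a_x$ for the value of the unknown $x$ in this solution.

### 3.2. The graph

The DAG $\mathcal G_s$ has three parts.

1. The *spine* is a directed path. It visits a node $E_q$ for every equation $q$, and then a node $Q_x$ for every unknown $x$. Each of these nodes is preceded by its own *spacer* node.
2. Every unknown $x$ has two *literals* $L_x^0,L_x^1$. Both are adjacent to $Q_x$ and to every $E_q$ with $x$ in $q$. The *true* literal $L_x^{a_x}$ is a parent of these spine nodes. The other, *false*, literal is their child.
3. Spine nodes and literals are called *main* nodes. Every main node $V$ has two *auxiliary* nodes, with edges $B_V\to R_V\to V$. The nodes $B_V$ are joined in one directed path, in a fixed order.

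The graph has $n=288k^2+60k$ nodes, a single root, degree at most nine and no triangles. Its skeleton does not depend on $s$. An edge $U\to V$ between main nodes belongs to the v-structure $U\to V\leftarrow R_V$, so the PDAG displays the whole solution.

### 3.3. Example

We want the score to charge the same price for each error $p_{i,0}=1$. A small example shows how entropies can charge for values of unknowns. Take the equations $x+z=1$ and $z+x'=0$, with true solution $x=1$, $z=x'=0$.

Let $\Delta$ and $\ell$ be independent fair bits. Let $L_z^b$ carry $\ell+b\Delta$, let $L_x^1$ and $L_{x'}^1$ carry $\Delta$, and let $L_x^0$ and $L_{x'}^0$ carry nothing. The literals of either assignment satisfying the first equation sum to $\ell+\Delta$. Those of either assignment satisfying the second sum to $\ell$. The spine adds the two results, obtains $\Delta$, and can then compute the false literals.

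Only the literals chosen as true have to be paid for. Both values of $z$ cost one bit, while $x$ and $x'$ cost one bit only when set to 1. The construction works because the equations imply $x+x'=1$ and the true solution pays for just one of the two. We will average many such distributions until the prices no longer show which implied equations were used.

### 3.4. The scores

A *check* of $M$ is a set of rows whose sum is zero. The rows with $e_i=1$ are the *error rows* of $e$.

*Definition 4.* A vector $e\in\mathbb F_2^{4k}$ is *certified* for $M$ if $M$ has rank $2k$ and, for some $1\le t\le k$, one can list $t$ checks for every error row so that:

1. each check listed for row $i$ contains $i$ and no other error row;
2. every non-error row lies in at most $t/2$ of all the listed checks, counted with multiplicity.

The next theorem is unconditional. It is proved in Appendix A.

**Theorem 2.** *For all large $k$, one can compute from $(M,y)$, in polynomial time, a rational table $h^*$ and a common domain size $O(n^{24})$ with the following property. If $y=Ms+e$ and $e$ is certified for $M$, then $h^*$ is exactly the table of a faithful, strictly positive network $\langle\mathcal G_s,P\rangle$ with that domain size and with margin $n^{-21}$.*

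The distribution $P$ depends on $s$ and on the listed checks, but the table is computed without either.

## 4. Time complexity of restricted search

Checks can be planted in a random matrix without being detectable. In Appendix B we combine this fact with Theorem 2.

**Theorem 3.** *Under Assumption 1 there is a family of random Bayesian networks, on $n\to\infty$ variables, such that:*

1. *every network is faithful and strictly positive, with degree at most nine, domain sizes $O(n^{24})$ and margin $n^{-21}$;*
2. *every polynomial-time restricted search method has SHD at least $n/200$, except with negligible probability.*

By Theorem 1, exhaustive restricted search is sound on these networks, so the obstacle is purely computational. A sublinear number of scores from outside the skeleton does not remove it.

**Corollary 1.** *For every $\varepsilon>0$, Theorem 3 holds with domain sizes at most $n^\varepsilon$, margin $n^{-\varepsilon}$ and SHD at least $n/400$. This remains true if the method may adaptively request $n^{1-\varepsilon}$ further values $H(X\mid\mathbf Z)$, for arbitrary $X$ and $|\mathbf Z|\le10$, to polynomially many bits.*

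## 5. Related work

Optimizing a Bayesian score is NP-hard (Chickering, 1996). Chickering, Heckerman and Meek (2004) extended this to the sample limit. Their distributions arise by hiding variables and are not faithful to a DAG on the observed ones. With faithfulness and bounded degree, polynomially many independence tests suffice (Spirtes, Glymour & Scheines, 2000; see also Franquesa Monés, Zhang & Uhler, 2026). So do polynomially many unrestricted scores (Chickering & Meek, 2015).

Optimization inside a prescribed graph goes back to the Sparse Candidate algorithm (Friedman, Nachman & Pe'er, 1999). Perrier, Imoto and Miyano (2008) gave an exact algorithm. Ordyniak and Szeider (2013) and Ganian and Korchemna (2021) studied its complexity. Their hardness results treat the scores as arbitrary inputs, so they do not cover the scores that *MMHC* meets in the sample limit under faithfulness.

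The closest work on *MMHC* is that of Nandy, Hauser and Maathuis (2018). They give a four-variable Gaussian network on which restricted *GES* and restricted hill-climbing are unsound with sample-limit scores. They repair *GES* by temporarily admitting edges outside the skeleton. Theorem 3 shows that, for discrete networks, every efficient sound method needs some information beyond the restricted scores.

The closest work in spirit is that of Montanari (2015) and of Bresler, Gamarnik and Shah (2014). They show that estimating the parameters of an undirected model from its sufficient statistics can be hard, and Montanari contrasts this with easy estimation from the full data. Their proofs rest on the hardness of partition functions, whereas Bayesian networks are normalized by construction.

We borrow several tools. Planting sparse checks is the idea of Alekhnovich (2003). The inequalities of Lemma 4 are those of linear programming decoding (Feldman, Wainwright & Karger, 2005), and Definition 4 is a form of dual witness (Feldman et al., 2007). The labels $\ell+b\Delta$ come from free-XOR garbling (Kolesnikov & Schneider, 2008). Lemma 7 is a version of the parity construction of Geiger and Pearl (1990).

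## 6. Discussion, limitations, and future work

The first phase of *MMHC* finds a separating set for every non-adjacent pair, and the second phase does not use these sets. On our networks they determine the PDAG at once, while no efficient method can recover it from the restricted scores. A hybrid algorithm that aims at soundness should keep them, or should score some parent sets outside the skeleton.

The result has three limitations. First, Theorem 3 is conditional on LPN. We do not know whether $\mathrm P\ne\mathrm{NP}$ would suffice.

Second, the networks are artificial and their domains grow with $n$. They do not contradict the good empirical performance of *MMHC*, and the case of binary variables remains open.

Third, a restricted search method sees only the limiting scores. This includes every method that is guaranteed to work whenever its scores are close enough to their limits. It excludes methods that inspect the counts behind the scores. It would be interesting to know whether the exact joint distributions of the sets $\{V\}\cup\mathbf{PC}_V$ permit efficient orientation.

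## 7. Conclusion

Restricting the search to the true skeleton preserves the optimal network, but it can remove the information needed to find that network efficiently. Under low-noise LPN, no polynomial-time search over the restricted scores makes *MMHC* sound, even approximately and even on faithful networks of bounded degree. One additional parent per scored set is enough to avoid the problem.

## Appendix A: Proof of Theorem 2

Fix $M,y,s,e$ as in the theorem. A *gadget* is a distribution Markov to $\mathcal G_s$ in which every variable is a string of $c_0$ bits. Here $c_0$ is an absolute constant large enough for the constructions below, and unused bits are zero.

In linear combinations we identify a gadget with its table. The *size* of a combination is the sum of the absolute values of its coefficients, and $\|h\|$ is the largest absolute entry of $h$. We will list $O(n)$ *public* gadgets, of types (P1)–(P7). Each is defined from $(M,y)$ alone and is a linear function of $O(1)$ fair bits. Their tables are therefore integral and computable in polynomial time.

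We regard $h_V$ as a multilinear polynomial in the indicators $\chi_U=[U\in\mathbf Z]$. A table is *symmetric* if, for every edge, the coefficient of $\chi_U$ in $h_V$ equals that of $\chi_V$ in $h_U$. The table of a distribution is symmetric, since both coefficients are $-I(U;V)$.

Let $\mathbf N_V$ be the set of main neighbors of a main node $V$, so that $|\mathbf N_V|\le8$. The *core* of a table is the family of functions

$$\mathbf Z\mapsto h_V(\mathbf Z\cup\{R_V\}),\qquad V\text{ main},\ \mathbf Z\subseteq\mathbf N_V .$$

### A.1. Reduction to cores

The first two types of public gadget have zero core. The descriptions of their tables use the absence of triangles.

**(P1)** Take a main node $V$ and a non-empty $\mathbf T\subseteq\mathbf N_V$. All $B$-nodes carry independent fair bits $\beta_U$, $U\in\mathbf T$. The nodes $R_U$ and $U$ carry $\beta_U$, while $R_V$ and $V$ carry $\sum_U\beta_U$. Then
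$$h_V=(1-\chi_{R_V})\Big(1-\prod_{U\in\mathbf T}\chi_U\Big).$$
For $U\in\mathbf T$ we have $h_U=1-\chi_{R_U}$ if $|\mathbf T|\ge2$, and $h_U=(1-\chi_{R_U})(1-\chi_V)$ otherwise.

**(P2)** Take an auxiliary node $V$ and $\mathbf T\subseteq\mathbf{PC}_V$. The nodes of $\{V\}\cup\mathbf T$ share one fair bit. This is Markov because $V$ has at most one parent. Here $h_V=\prod_{U\in\mathbf T}(1-\chi_U)$, and $h_U=1-\chi_V$ for $U\in\mathbf T$.

**Lemma 1.** *Every symmetric table $h$ with zero core is a linear combination of public gadgets, of size $O(n^2\|h\|)$.*

**Proof:** At a main node, $h_V=(1-\chi_{R_V})\psi_V$ for a polynomial $\psi_V$ in the indicators of $\mathbf N_V$. Subtract gadgets (P1) with $|\mathbf T|\ge2$ to remove the non-linear terms of every $\psi_V$. By symmetry, those with $|\mathbf T|=1$ remove the linear terms. This uses $O(n)$ coefficients of order $\|h\|$ and leaves entries of order $n\|h\|$.

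Next use (P2), in decreasing order of $|\mathbf T|$, to remove the non-linear terms at auxiliary nodes. Each such gadget changes the other nodes only by affine terms. Every remaining linear term belongs to an edge with an auxiliary endpoint, and by symmetry it is removed by (P2) with $|\mathbf T|=1$. The case $\mathbf T=\emptyset$ removes the constants at auxiliary nodes.

Only constants at main nodes can remain, and these vanish because the core is still zero. The steps with (P2) use $O(n)$ coefficients of order $n\|h\|$. □

### A.2. Gadgets with a prescribed core

A *scheme* gives every main node $V$ a random *message* $\xi_V\in\mathbb F_2^{w_V}$, with $0\le w_V\le2$, and a family of subsets of $\mathbf N_V$ called its *rules*. A node is a *seed* if none of its rules is contained in $\mathbf{Pa}_V$. We require that:

- for each rule $\mathbf S$ of $V$, $\xi_V=f_{V,\mathbf S}(\xi_{\mathbf S})$ for some linear map $f_{V,\mathbf S}$;
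- the messages of the seeds are independent and uniform.

Messages that we do not specify have length zero.

**Lemma 2.** *For every scheme there is a gadget whose core at $V$ is $w_V\,[\mathbf Z\text{ contains no rule of }V]$. Its distribution is determined by the skeleton and the scheme.*

**Proof:** Color the main nodes with 65 colors so that the colors within each set $\{V\}\cup\mathbf N_V$ are distinct. For each color draw a mask $m$ and pads $z_1,\dots,z_{256}$ in $\mathbb F_2^2$, uniformly and independently of each other and of the messages. Write $m_V,z_{V,j}$ for those of the color of $V$. In a sum, vectors are truncated to the appropriate length.

Every $B$-node carries all masks and pads. The node $V$ carries $\xi_V+m_V$ and its own pads. The node $R_V$ carries the pads of $V$ and, for the $j$th rule $\mathbf S$ of $V$, the key

$$\kappa_{V,j}=m_V+f_{V,\mathbf S}(m_{\mathbf S})+\sum_{U\in\mathbf S}z_{U,j}.$$

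Suppose $\mathbf Z\supseteq\mathbf S$. Then $R_V$ and $\mathbf Z$ determine $V$, because
$$\xi_V+m_V=f_{V,\mathbf S}(\xi_{\mathbf S}+m_{\mathbf S})+\kappa_{V,j}+\sum_{U\in\mathbf S}z_{U,j}.$$

Suppose instead that $\mathbf Z$ contains no rule. Then the $j$th key contains a pad $z_{U,j}$ with $U\notin\mathbf Z$. This pad occurs nowhere else in $V$, $R_V$ or $\mathbf Z$. The keys are thus independent of the other contents of these nodes. Among those contents $m_V$ occurs only in $\xi_V+m_V$, so $H(V\mid\mathbf Z,R_V)=w_V$.

To check the Markov condition, take a topological order with the auxiliary nodes first. Every node other than the root and the seeds is a function of its parents. The pads of a seed $V$ are a function of $R_V$. Its masked message is uniform and independent of all earlier nodes, since those depend only on masks, pads and the messages of earlier seeds. □

The *standard rules* are as follows, where $V^-$ is the predecessor of $V$ on the spine.

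| Node | Standard rules |
|---|---|
| first spacer | $\emptyset$ |
| any other spacer $V$ | $\{V^-\}$ |
| $E_q$ | $\{E_q^-\}\cup\{L_x^{b_x}:x\text{ in }q\}$, for each assignment $b$ satisfying $q$ |
| $Q_x$ | $\{Q_x^-,L_x^0\}$ and $\{Q_x^-,L_x^1\}$ |
| $L_x^b$ | $\{Q_x\}$ |

Under these rules the seeds are exactly the true literals.

Let $\pi_V$ be the core that equals $[\mathbf Z\text{ contains no standard rule of }V]$ at $V$ and zero elsewhere. For adjacent main nodes, let $\langle U,V\rangle$ be the core that equals $[U\notin\mathbf Z]$ at $V$ and zero elsewhere.

The remaining public gadgets come from the following schemes. In (P5) there is no seed with a non-empty message. In each of the others there is exactly one, whatever $s$ is.

**(P3)** A node $V$ with no rules has a fair bit. The core is the constant 1 at $V$.

**(P4)** Adjacent nodes $U,V$ share a fair bit, and each forms the only rule of the other. The core is $\langle U,V\rangle+\langle V,U\rangle$.

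**(P5)** A spine node $V$ has the one-bit message 0, with either its standard rules or the single rule $\{V^-\}$. The cores are $\pi_V$ and $\langle V^-,V\rangle$.

**(P6)** The nodes $L_x^0,L_x^1,Q_x$ share a fair bit, with standard rules. The core is $\pi_{L_x^0}+\pi_{L_x^1}+\pi_{Q_x}$.

**(P7)** For a literal $L$ and distinct $U,W\in\mathbf N_L$, the nodes $L$ and $W$ share a fair bit. The only rule of $L$ is $\{U,W\}$, and that of $W$ is $\{L\}$. The core is $1-\chi_U\chi_W$ at $L$, plus $\langle L,W\rangle$.

### A.3. Turning the checks into entropies

For cores, write $g\equiv g'$ if $g-g'$ is a linear combination of cores of public gadgets. Write $g\succeq g'$ if $g-g'\equiv g''$ for a non-negative combination $g''$ of cores of arbitrary gadgets. The size of such a relation is the total size of the combinations involved.

For each unknown $x$, let $d_x=\pi_L$, where $L$ is its false literal.

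**Lemma 3.** *The following relations hold with size $O(1)$.*

1. *$d_x\succeq0$, and $\pi_L\equiv-d_x$ for the true literal $L$ of $x$.*
2. *$\langle U,V\rangle\equiv0$ if both nodes are on the spine, and $\langle U,V\rangle\equiv\pm d_x$ if one is a literal of $x$.*

**Proof:** The one-bit message 0 at the false literal, with its standard rule, has core $d_x$. Types (P5) and (P6) give $\pi_{L_x^0}+\pi_{L_x^1}\equiv0$.

Type (P4) gives $\langle U,V\rangle\equiv-\langle V,U\rangle$, which together with (P5) settles the spine. Exchanging $U$ and $W$ in (P7) and subtracting gives $\langle L,W\rangle\equiv\langle L,U\rangle$. Hence $\langle L,W\rangle\equiv\langle L,Q_x\rangle\equiv-\pi_L$ for either literal $L$ of $x$. □

**Lemma 4.** *Let $C$ be a set of unknowns whose sum has the same value in all solutions of (1), and let $x_0\in C$. Then, with size $O(n)$,*
$$\sum_{x\in C\setminus\{x_0\}}d_x\succeq d_{x_0}.$$

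**Proof:** The system is consistent, so $\sum_{x\in C}x$ is the sum of the left sides of some set $\mathcal Q$ of equations. Their right sides $r_q$ sum to $\sum_{x\in C}a_x$.

Let $\Delta$ and $\ell_x$, $x\notin C$, be independent fair bits. Put $\ell_x=a_x\Delta$ for $x\in C\setminus\{x_0\}$, and $\ell_{x_0}=(a_{x_0}+1)\Delta$. Give $L_x^b$ the message $\ell_x+b\Delta$, taken to have length zero when it vanishes identically. The non-empty messages of the true literals are $\Delta$ and $\ell_x+a_x\Delta$, $x\notin C$. These are independent and uniform.

For every assignment satisfying $q$, the messages of the corresponding literals have the same sum,
$$\sigma_q=\sum_{x\text{ in }q}\ell_x+r_q\Delta .$$
Up to the last equation node, let the spine carry the running sum of the $\sigma_q$ with $q\in\mathcal Q$. Its final value is
$$\sum_{x\in C}\ell_x+\sum_{x\in C}a_x\Delta=\Delta .$$
Let the later spacers carry $\Delta$, and let $Q_x$ carry $(\Delta,\ell_x)$.

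Every standard rule now determines its message linearly, so this is a scheme. By Lemma 2 its core is
$$\sum_{V\text{ on the spine}}w_V\pi_V+\sum_{x\notin C}\big(\pi_{L_x^0}+\pi_{L_x^1}\big)+\sum_{x\in C\setminus\{x_0\}}d_x+\pi_L ,$$
where $L$ is the true literal of $x_0$. Apply (P5) and Lemma 3. □

**Lemma 5.** *There is an absolute constant $K$ such that every core $g$ with $\|g\|\le1$ satisfies $g+K\sum_xd_x\succeq0$, with size $O(n)$.*

**Proof:** For a main node $V$ put $\varphi_V(\mathbf Z)=g_V(\mathbf Z)+1+2|\mathbf N_V\setminus\mathbf Z|$. This function is non-increasing in $\mathbf Z$ and takes values in $[0,18]$. Decomposing it into level sets writes it as a non-negative combination, of size at most 18, of functions $[\mathbf Z\notin\Gamma]$ with $\Gamma$ closed under supersets.

For each such $\Gamma$ we form a scheme in which $\Gamma$ is the family of rules of $V$.

- If $\mathbf{Pa}_V\cap\mathbf N_V\in\Gamma$, give $V$ the one-bit message 0. The core is $[\mathbf Z\notin\Gamma]$ at $V$.
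- Otherwise $V$ is a seed, and every member of $\Gamma$ contains a child of $V$. Let $V$ share a fair bit with all its children $W$, each having the rule $\{V\}$. The core is $[\mathbf Z\notin\Gamma]$ at $V$, plus $\sum_W\langle V,W\rangle$.

Sum these cores with their coefficients over all $V$. The result is $g$, plus constants, plus bounded multiples of the cores $\langle U,V\rangle$. Each unknown has at most eight edges between its literals and the spine. By (P3) and Lemma 3 we obtain $g+\sum_xc_xd_x\succeq0$ with all $|c_x|$ at most an absolute constant $K$. Now add $\sum_x(K-c_x)d_x\succeq0$. □

We next define the table that charges for errors. Let $f$ equal $1-\chi_{R_L}\chi_{Q_x}$ at each literal $L=L_x^1$ with $x=p_{i,0}$, and zero at all other nodes. It has no linear terms, so it is symmetric.

**Lemma 6.** *For every symmetric table $g$ with $\|g\|\le1/(4Kn)$, the table $f+g$ is a non-negative combination of gadgets plus a linear combination of public gadgets, of total size $O(n^4)$. The gadgets come from a list of length $O(n)$ that does not depend on $g$.*

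**Proof:** Write $d_i$ for $d_{p_{i,0}}$. By Lemma 3,
$$\operatorname{core}(f)\equiv\sum_{e_i=0}d_i-\sum_{e_i=1}d_i .$$
The sum of the unknowns $p_{i,0}$ over a check is the same in all solutions. Apply Lemma 4 to every listed check, taking $x_0$ from its error row. Adding the results with coefficient $3/(2t)$ gives
$$\sum_{e_i=0}\alpha_id_i-\tfrac32\sum_{e_i=1}d_i\succeq0,\qquad 0\le\alpha_i\le\tfrac34 .$$
Consequently $\operatorname{core}(f)\succeq\frac14\sum_id_i$.

Since $M$ has rank $2k$, every unknown $x$ is an affine function of $(p_{i,0})_i$ on the solution set. Lemmas 3 and 4 therefore give $\sum_id_i\succeq d_x$. There are fewer than $n$ unknowns, so
$$\operatorname{core}(f)\succeq\frac1{4n}\sum_xd_x .$$
Lemma 5 now yields $\operatorname{core}(f+g)\succeq0$, with size $O(n^2)$.

The corresponding combination of gadgets differs from $f+g$ by a symmetric table with zero core and norm $O(n^2)$. Lemma 1 accounts for this difference. In total we used $O(1)$ possible gadgets per node, per unknown and per listed check, and there are at most $4k^2$ listed checks. □

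### A.4. Faithfulness and positivity

**Lemma 7.** *If $X$ and $Y$ are d-connected given $\mathbf Z$, some gadget has $I(X;Y\mid\mathbf Z)=1$.*

**Proof:** Take an open path. At each collider, insert a detour to its nearest descendant in $\mathbf Z$ and back. This gives a walk from $X$ to $Y$ on which a position is a collider exactly when its node is in $\mathbf Z$. Choose a shortest such walk. It visits $X$ and $Y$ once. It visits any other node at most twice, since two arrivals with the same kind of edge end permit a shortcut.

The colliders cut the walk into runs, and in each run all edges point away from one position. Draw a fair bit at that position and copy it along the run. Let each collider position carry the sum of the bits of its two adjacent runs. This distribution is Markov. The node $X$ carries the first bit, $Y$ carries the last, and $\mathbf Z$ carries exactly the sums of consecutive bits. □

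**Proof of Theorem 2:** Let $F$ be the sum of the tables of all public gadgets, and let $\mu=\lceil12\log_2n\rceil$. Define

$$h^*=n^{-7}(f+n^5F)+\mu\,[\mathbf Z=\emptyset]. \tag{2}$$

This table is computable from $(M,y)$ in polynomial time.

*Weights.* Every DAG has a faithful distribution on binary variables (Meek, 1995b). Let $\mathcal W$ consist of one such distribution for $\mathcal G_s$, together with the gadgets of Lemma 7 for all d-connected triples with $|\mathbf Z|\le9$. Then $|\mathcal W|\le n^{11}$. Let $g_0$ be $n^{-13}$ times the sum of their tables, so that $\|g_0\|=O(n^{-2})$.

Let $g$ be symmetric with $\|g\|\le n^{-2}$. Apply Lemma 6 to $g-g_0$, and add $g_0+n^5F$. For large $n$, the term $n^5F$ makes every coefficient non-negative. Thus $f+g+n^5F$ is a non-negative combination of gadgets, of size $O(n^6)$.

Multiply by $n^{-7}$ and give the remaining weight to the all-zero gadget. We obtain a probability vector $\lambda^g$ on a fixed list of at most $2^\mu$ gadgets. It gives each member of $\mathcal W$ probability at least $n^{-20}$.

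*The mixture.* Let the root draw an index $J\sim\lambda^g$. Let it also draw an independent variable $J'$, on $2^\mu$ values, with entropy $\mu-H(J)$. Every node carries $(J,J')$, copied from a parent, and its value in gadget $J$.

This distribution is Markov to $\mathcal G_s$, with domain size $2^{2\mu+c_0}=O(n^{24})$. Conditioning on any node reveals $(J,J')$, so its table is $h^*+n^{-7}g$.

For non-empty $\mathbf Z$, the value $I(X;Y\mid\mathbf Z)$ is the $\lambda^g$-average of its values in the gadgets. For empty $\mathbf Z$ it is at least $\mu$. The members of $\mathcal W$ therefore make the network faithful, with margin $n^{-20}$. The case $g=0$ proves everything except positivity.

*Positivity.* Choose a basis $g_1,\dots,g_r$ of the symmetric tables, each of norm at most $n^{-2}$. For $\theta\in[-1,1]^r$ form the mixture with weights
$$\frac1{2r}\sum_i\big((1+\theta_i)\lambda^{g_i}+(1-\theta_i)\lambda^{-g_i}\big).$$
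Its table is $h^*+n^{-7}r^{-1}\sum_i\theta_ig_i$. Take the law of $J'$ on the segment from a point mass to the uniform law, so that it varies continuously with $\theta$. Only the distribution of the root depends on $\theta$. Fix the other conditional distributions arbitrarily on unused parent configurations.

Now let every node, with probability $\gamma>0$, ignore its parents and take a uniform value. The resulting $P_{\theta,\gamma}$ is strictly positive and Markov, and it depends continuously on $(\theta,\gamma)$. By compactness, for small $\gamma$ it is faithful with margin $n^{-21}$ for all $\theta$.

Expand the table of $P_{\theta,\gamma}$ minus $h^*$ in the basis $g_i$. For small $\gamma$, the $i$th coordinate is negative on the face $\theta_i=-1$ and positive on the face $\theta_i=1$. By the Poincaré–Miranda theorem, a continuous map $[-1,1]^r\to\mathbb R^r$ with these signs has a zero. At that zero the table is exactly $h^*$. □

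## Appendix B: Proof of hardness

**Proof of Theorem 3:** Draw $e\in\mathbb F_2^{4k}$ with noise rate $\eta$, and put $t=\lceil k^{1/4}\rceil$. If $e$ has more than $\frac54\sqrt k$ ones, which has negligible probability, take $M$ uniform.

Otherwise call the first $3k$ non-error rows the *base*. For each error row $i$, reserve $t$ further non-error rows, with no row reserved twice. Choose all unreserved rows uniformly, and let $M_0$ be the matrix of base rows. Set each row reserved for $i$ equal to $M_i+u^{\mathsf T}M_0$, using a fresh vector $u\in\mathbb F_2^{3k}$ of noise rate $\eta$. Finally draw $s$ uniformly and put $y=Ms+e$.

*The vector $e$ is certified.* Each reserved row forms a check with $i$ and the support of its $u$. A reserved row lies in one listed check. A base row lies in a binomial number of them, with mean at most $\frac54\sqrt k\,t\eta=5t/16$. By the Chernoff bound, all these numbers are at most $t/2$ except with probability $3k\exp(-\Omega(t))$. Also $M_0$ has rank $2k$ except with probability at most $2^{-k}$.

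We condition on $e$ being certified, which changes probabilities negligibly, and take the network of Theorem 2. This proves part 1.

*The checks are hidden.* Let $(A,v)$ be the first $3k$ rows of an LPN challenge. Except with negligible probability, $A$ has rank $k$. Let the columns of $M_0$ be a random basis of the orthogonal complement of the column space of $A$. Then $M_0$ is uniform among matrices of rank $2k$.

If $v$ is a codeword plus noise $u$, then $v^{\mathsf T}M_0=u^{\mathsf T}M_0$. If $v$ is uniform, then $v^{\mathsf T}M_0$ is uniform and independent of $M_0$. Hence $(M_0,u^{\mathsf T}M_0)$ is indistinguishable from uniform. Replacing the reserved rows one at a time shows that $(e,M)$ is indistinguishable from $e$ paired with an independent uniform matrix.

*Half of $s$ is hidden.* Split $s=(s',s'')$ and $M=(M',M'')$ into halves with $k$ coordinates each. For uniform $M$, Assumption 1 lets us replace $M's'+e$ by a uniform vector. So $(M,y,s'')$ is indistinguishable from three independent uniform objects.

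Now compute the skeleton and the table (2) from $(M,y)$, and run a restricted search method on them up to its polynomial time bound. For $x=s_{i,j}$, guess 1 if the output contains $L_x^1\to Q_x$, and guess 0 otherwise. Each of the $4k$ indices $i$ gives a guess of $s''$.

If $s''$ were uniform and independent of $(M,y)$, Hoeffding's inequality would make every guess wrong in at least $0.4k$ places, except with probability $4k\exp(-k/50)$. This event can be tested efficiently from $(M,y,s'')$. It therefore also holds for our networks, except with negligible probability.

Each wrong bit contributes a different node pair to the *SHD*, which is thus at least $1.6k^2\ge n/200$. The argument applies equally to polynomial-size circuits. □

**Proof of Corollary 1:** Take the disjoint union of $n_0^c$ independent networks from Theorem 3, each on $n_0$ nodes, with the product distribution. Faithfulness, positivity and the margin are preserved. For a large constant $c$ and $n=n_0^{c+1}$, the domain sizes are at most $n^\varepsilon$, the margin is at least $n^{-\varepsilon}$, and $n^{1-\varepsilon}\le n_0^c/2$.

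A value $H(X\mid\mathbf Z)$ depends only on the component containing $X$. At least half of the components therefore receive no request.

Fix one component. Suppose that, with non-negligible probability, it receives no request and has fewer than $n_0/200$ errors. By averaging, fix all the other components so that this probability is preserved. Store their tables and their polynomially many possible answers in a circuit. The circuit simulates the method and stops at any request about the remaining component. This contradicts the preceding proof.

By a union bound, every component that receives no request has at least $n_0/200$ errors, except with negligible probability. The total is at least $n/400$. □

## References

Aggarwal, D., Gupta, R., Nguyen, H. H., Tan, K. Z., & Vasudevan, P. N. (2026). Towards worst-case hardness for low-noise LPN. arXiv:2606.05834.

Alekhnovich, M. (2003). More on average case vs approximation complexity. In *44th IEEE Symposium on Foundations of Computer Science*.

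Bresler, G., Gamarnik, D., & Shah, D. (2014). Hardness of parameter estimation in graphical models. In *Advances in Neural Information Processing Systems, 27*.

Chickering, D. M. (1996). Learning Bayesian networks is NP-complete. In *Learning from data: Artificial intelligence and statistics V*. Springer.

Chickering, D. M. (2002). Optimal structure identification with greedy search. *Journal of Machine Learning Research, 3*, 507–554.

Chickering, D. M., Heckerman, D., & Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research, 5*, 1287–1330.

Chickering, D. M., & Meek, C. (2015). Selective greedy equivalence search: Finding optimal Bayesian networks using a polynomial number of score evaluations. In *31st Conference on Uncertainty in Artificial Intelligence*.

Feldman, J., Malkin, T., Servedio, R. A., Stein, C., & Wainwright, M. J. (2007). LP decoding corrects a constant fraction of errors. *IEEE Transactions on Information Theory, 53*, 82–89.

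Feldman, J., Wainwright, M. J., & Karger, D. R. (2005). Using linear programming to decode binary linear codes. *IEEE Transactions on Information Theory, 51*, 954–972.

Franquesa Monés, M., Zhang, J., & Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

Friedman, N., Nachman, I., & Pe'er, D. (1999). Learning Bayesian network structure from massive datasets: The "sparse candidate" algorithm. In *15th Conference on Uncertainty in Artificial Intelligence*.

Ganian, R., & Korchemna, V. (2021). The complexity of Bayesian network learning: Revisiting the superstructure. In *Advances in Neural Information Processing Systems, 34*.

Geiger, D., & Pearl, J. (1990). On the logic of causal models. In *Uncertainty in Artificial Intelligence 4*. North-Holland.

Kolesnikov, V., & Schneider, T. (2008). Improved garbled circuit: Free XOR gates and applications. In *35th International Colloquium on Automata, Languages and Programming*.

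Meek, C. (1995a). Causal inference and causal explanation with background knowledge. In *11th Conference on Uncertainty in Artificial Intelligence*.

Meek, C. (1995b). Strong completeness and faithfulness in Bayesian networks. In *11th Conference on Uncertainty in Artificial Intelligence*.

Montanari, A. (2015). Computational implications of reducing data to sufficient statistics. *Electronic Journal of Statistics, 9*, 2370–2390.

Nandy, P., Hauser, A., & Maathuis, M. H. (2018). High-dimensional consistency in score-based and hybrid structure learning. *Annals of Statistics, 46*, 3151–3183.

Ordyniak, S., & Szeider, S. (2013). Parameterized complexity results for exact Bayesian network structure learning. *Journal of Artificial Intelligence Research, 46*, 263–302.

Perrier, E., Imoto, S., & Miyano, S. (2008). Finding optimal Bayesian network given a super-structure. *Journal of Machine Learning Research, 9*, 2251–2286.

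Spirtes, P., Glymour, C., & Scheines, R. (2000). *Causation, prediction, and search* (2nd ed.). MIT Press.

Tsamardinos, I., Brown, L. E., & Aliferis, C. F. (2006). The max-min hill-climbing Bayesian network structure learning algorithm. *Machine Learning, 65*, 31–78.

Verma, T., & Pearl, J. (1990). Equivalence and synthesis of causal models. In *6th Conference on Uncertainty in Artificial Intelligence*.
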